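\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\mmP{{\mathbb P}}
\def\mmQ{{\mathbb Q}}
\def\mmE{{\mathbb E}}

\title{Proving the Uniform Bound of MMD-MP by Concentration of Row Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MMD-MP detector of machine-generated texts learns a kernel by maximizing the ratio of a $U$-statistic to an estimate of its standard deviation. Its main guarantee, due to \citet{zhang2024}, is that this ratio converges uniformly over a ball of kernel parameters. However, the existing proof is long, because it handles the variance estimator as a sum over triples and quadruples of observations. In this paper, we work with the row means of the pairwise statistic instead. Once one observation is fixed, the off-diagonal entries of its row are independent. As a result, a single weighted sum of errors of ordinary averages controls both the numerator and the denominator, and Hoeffding's lemma and convexity control that sum. This proves the full theorem, with the same assumptions and the same dependence on every parameter, in about one page.
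\end{abstract}

\section{Introduction}

The power of a test based on \textit{maximum mean discrepancy} (MMD) depends on its kernel. A standard way to learn the kernel is to maximize an estimated signal-to-noise ratio \citep{gretton2012,sutherland2017,liu2020}. To detect texts produced by several language models, \citet{zhang2024} drop one term from the MMD and maximize the corresponding ratio, a method they call MMD-MP. Their main theorem bounds the distance between the empirical and population ratios, simultaneously for all kernels in a parametric family.

Their proof adapts that of \citet{liu2020} and rests on five auxiliary results. Four of them concern the variance estimator: they bound its fluctuations through bounded differences, its bias, its Lipschitz constant, and finally its uniform error. Most of the effort goes into sums with three or four indices.

We show that these sums need never be formed. The variance estimator is four times the sample variance of $n$ row means, and each row mean can be compared directly with its conditional expectation. This view goes back to \citet{sen1960}, and we combine it with a convexity argument of \citet{hoeffding1963}. Appendix~\ref{sec:related} gives the origin of each ingredient. The contributions are as follows.

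1) We identify one random quantity that bounds the errors of both the numerator and the variance estimator. No bounded-difference estimate and no count of coinciding indices is needed.

2) We bound this quantity uniformly, using one net. The only concentration result we quote is Hoeffding's lemma for a single bounded random variable.

3) We deduce the theorem of \citet{zhang2024} from an explicit inequality that holds for every sample size $n\ge2$ and every regularizer $\lambda>0$.

\section{Preliminaries and Motivations}

\subsection{Preliminaries}

\noindent\textbf{Samples and kernels.} Let $S_\mmP=\{\bx_i\}_{i=1}^n\sim\mmP^n$ and $S_\mmQ=\{\by_i\}_{i=1}^n\sim\mmQ^n$ be independent samples in $\mathcal X$, with $n\ge2$. The pairs $U_i=(\bx_i,\by_i)$ are independent and identically distributed (IID), and $U$ denotes a further independent copy. For measurable positive definite kernels $k_\omega$, $\omega\in\Omega$, put
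\[
h_\omega\big((\bx,\by),(\bx',\by')\big)=k_\omega(\bx,\bx')-k_\omega(\bx,\by')-k_\omega(\by,\bx'),
\qquad H^*_{ij}=h_\omega(U_i,U_j).
\]
We omit $\omega$ from the notation where possible.

\medskip\noindent\textbf{The MMD-MP objective.} The multi-population proxy (MPP) of \citet{zhang2024} and the associated asymptotic variance (their $\sigma^2_{\mathfrak H_1^*}$) are
\[
\eta=\mmE[H^*_{12}],\qquad \sigma^2=4\big(\mmE[H^*_{12}H^*_{13}]-\eta^2\big).
\]
They are estimated by
\[
\hat\eta=\frac1{n(n-1)}\sum_{i\ne j}H^*_{ij},\qquad
\hat\sigma^2=\frac4{n^3}\sum_{i=1}^n\Big(\sum_{j=1}^nH^*_{ij}\Big)^2-\frac4{n^4}\Big(\sum_{i,j=1}^nH^*_{ij}\Big)^2 .
\]
The population and empirical objectives are $J(\omega)=\eta/\sigma$ and $\hat J(\omega)=\hat\eta/\sqrt{\hat\sigma^2+\lambda}$.

\medskip\noindent\textbf{Hoeffding's lemma} \citep{hoeffding1963}. If a random variable $W$ satisfies $|W|\le B$, then
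\begin{equation}\label{eq:hoeffding}
\mmE\exp\big(t(W-\mmE W)\big)\le \exp(t^2B^2/2)\qquad\text{for all }t\in\mathbb R .
\end{equation}

\subsection{Row Structure of the Variance Estimator}

Define the projection $g$, its sample values $g_i$, and the row means $r_i$ by
\[
g(u)=\mmE[h(u,U)],\qquad g_i=g(U_i),\qquad r_i=\frac1n\sum_{j=1}^nH^*_{ij}.
\]
A bar denotes an average over $i=1,\dots,n$; for example, $\overline{r^2}=\frac1n\sum_ir_i^2$.

\medskip\noindent\textbf{Observations:} \textbf{i)} Given $U_i$, the entries $H^*_{ij}$ with $j\ne i$ are IID with mean $g_i$. In particular, $\mmE[H^*_{12}H^*_{13}]=\mmE[g(U)^2]$. \textbf{ii)} The definitions above therefore read
\begin{equation}\label{eq:rows}
\eta=\mmE[g(U)],\qquad \sigma^2=4\big(\mmE[g(U)^2]-\eta^2\big),\qquad \hat\sigma^2=4\big(\overline{r^2}-\bar r^{\,2}\big)\ge0 .
\end{equation}
So we need only two facts: the IID variables $g_i$ have nearly the right first and second moments, and $r_i$ is close to $g_i$ on average. By i), both are statements about sums of independent terms.

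\section{Proposed Method}

\subsection{Problem Definition}

We seek a bound on $|\hat J(\omega)-J(\omega)|$ that is uniform over $\bar\Omega_s=\{\omega\in\Omega:\sigma_\omega^2\ge s^2\}$, where $s>0$. The assumptions are those of \citet{zhang2024}:
\begin{enumerate}[label=(\textbf{\Alph*}),itemsep=1pt]
\item $k_\omega(\bx,\bx)\le\nu$ for all $\omega$ and $\bx$, where $\nu>0$.
\item $\Omega$ is contained in the ball $\{\|\omega\|\le R_\Omega\}$ of a Banach space of dimension $D\ge1$.
\item $|k_\omega(\bx,\bx')-k_{\omega'}(\bx,\bx')|\le L_k\|\omega-\omega'\|$ for all $\omega,\omega'\in\Omega$ and $\bx,\bx'\in\mathcal X$.
\end{enumerate}
For $\delta\in(0,1)$, write
\[
B=3\nu,\qquad N=(1+2R_\Omega\sqrt n)^D,\qquad \Gamma=\sqrt{2\log(2N/\delta)}>1 .
\]
Positive definiteness and (\textbf A) give $|k_\omega|\le\nu$. Hence $h$, $g$, $r_i$ and $\eta$ take values in $[-B,B]$, and $\sigma\le2B$.

\subsection{One Error Term for MMD-MP}

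We measure the errors in the two moments and in the $i$th row by
\[
a=\bar g-\mmE[g(U)],\qquad b=\frac{\overline{g^2}-\mmE[g(U)^2]}{2B},\qquad e_i=\frac1n\sum_{j:\,j\ne i}(H^*_{ij}-g_i),
\]
and collect them in
\begin{equation}\label{eq:delta}
\Delta_\omega=|a|+|b|+\frac2n\sum_{i=1}^n|e_i| .
\end{equation}
The following proposition is the only probabilistic estimate in the proof.

\begin{prop}\label{prop:delta}
\textbf{(Uniform bound of $\Delta$)} Under (\textbf A)--(\textbf C), with probability at least $1-\delta$,
\[
\sup_{\omega\in\Omega}\Delta_\omega\le\frac{4B\Gamma+24L_k}{\sqrt n}.
\]
\end{prop}

A deterministic calculation then gives the main result.

\begin{thm}\label{thm:main}
\textbf{(Uniform bound of MMD-MP)} Under (\textbf A)--(\textbf C), for any $n\ge2$ and $\lambda>0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:explicit}
\sup_{\omega\in\bar\Omega_s}|\hat J(\omega)-J(\omega)|\le\frac{2592\,\nu^2(\nu\Gamma+L_k)}{s^2\sqrt{n\lambda}}+\frac{3\nu\lambda}{2s^3}.
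\end{equation}
In particular, for $\lambda=n^{-1/3}$,
\begin{equation}\label{eq:main}
\sup_{\omega\in\bar\Omega_s}|\hat J(\omega)-J(\omega)|
=\mathcal O\left(\frac{\nu}{s^2n^{1/3}}\left[\nu^2\sqrt{D\log(R_\Omega n)+\log\frac1\delta}+\nu L_k+\frac1s\right]\right).
\end{equation}
\end{thm}

Both statements are proved in Appendix~\ref{sec:proofs}.

\medskip\noindent\textbf{Remark 1} \emph{Eqn.~(\ref{eq:main}) is Theorem 1 of \citet{zhang2024}. Its implied constant is absolute once $R_\Omega n\ge2$. That condition only keeps $\log(R_\Omega n)$ away from zero, and Eqn.~(\ref{eq:explicit}) does not require it. We have not optimized the constant $2592$, which is larger than the corresponding constants in their appendix.}

\medskip\noindent\textbf{Advantages over the existing proof.} Table~\ref{tab:compare} lists the steps that disappear. There are two reasons for the saving. 1) \textbf{Centering at the target}: $a$, $b$ and $e_i$ have mean zero and compare $\hat\sigma^2$ directly with $\sigma^2$, so $\mmE\hat\sigma^2$ never appears. 2) \textbf{Sums over one index}: concentration and continuity in $\omega$ are checked for ordinary averages, where both are immediate.

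\begin{table}[ht]
\centering\small
\caption{Steps in the two proofs. Numbers in the middle column refer to \citet{zhang2024}.}
\label{tab:compare}
\smallskip
\begin{tabular}{l|ll}
\toprule
Step & Existing proof & This paper\\
\midrule
Concentration tool & McDiarmid's inequality & Hoeffding's lemma\\
Bounded differences of $\hat\eta$ & Proposition 2 & not needed\\
Bounded differences of $\hat\sigma^2$ & Lemma 1 & not needed\\
Bias of $\hat\sigma^2$ & Lemma 2 & not needed\\
Lipschitz bound for sums of products $H^*H^*$ & Lemma 3 & not needed\\
Net argument & twice (Propositions 2, 3) & once\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have reproved the uniform bound of MMD-MP by comparing each row mean with the projection $g$. One error term, built from sums of independent variables, controls the whole objective. The theorem then follows from Hoeffding's lemma, Jensen's inequality and a single net.

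\clearpage
\appendix
\noindent{\LARGE\textsc{Appendix}}

\section{Theoretical Analysis}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:delta}}

\begin{proof}
Fix $\omega$ and $t>0$. Each $Z\in\{a,b,e_1,\dots,e_n\}$ has the form $\frac1n\sum_j(W_j-\mmE W_j)$, with at most $n$ independent terms $W_j\in[-B,B]$. For $e_i$ this holds conditionally on $U_i$. Applying Eqn.~(\ref{eq:hoeffding}) to each term, and then averaging over $U_i$ in the case of $e_i$, we get
\[
\mmE\exp(t|Z|)\le\mmE\exp(tZ)+\mmE\exp(-tZ)\le2\exp\Big(\frac{t^2B^2}{2n}\Big).
\]
By Eqn.~(\ref{eq:delta}), $\Delta_\omega/4$ is a convex combination of the variables $|Z|$. By Jensen's inequality, $\mmE\exp(t\Delta_\omega/4)$ obeys the same bound, whatever the dependence among them. Markov's inequality with $t=\Gamma\sqrt n/B$ gives
\begin{equation}\label{eq:point}
\Pr\Big(\Delta_\omega>\frac{4B\Gamma}{\sqrt n}\Big)\le2\exp(-\Gamma^2/2)=\frac\delta N .
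\end{equation}

Now take a maximal subset of $\Omega$ whose points are more than $q=n^{-1/2}$ apart. The balls of radius $q/2$ around them are disjoint and lie in a ball of radius $R_\Omega+q/2$, so comparing volumes shows that there are at most $N$ points. By Eqn.~(\ref{eq:point}), with probability at least $1-\delta$, all of them satisfy $\Delta_\omega\le4B\Gamma/\sqrt n$. By maximality, every $\omega\in\Omega$ is within $q$ of one of them.

By (\textbf C) and $|g|\le B$, the functions $h$, $g$ and $g^2/(2B)$ are pointwise $3L_k$-Lipschitz in $\omega$. So $a$, $b$ and $e_i$ are $6L_k$-Lipschitz, and $\Delta_\omega$ is $24L_k$-Lipschitz. Passing from the chosen points to all of $\Omega$ thus adds at most $24L_k/\sqrt n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Work on the event of Proposition~\ref{prop:delta}, and let $\omega\in\bar\Omega_s$. Since $\Gamma>1$ and $B=3\nu$,
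\[
\Delta_\omega+\frac{4B}n\le\varepsilon:=\frac{24(\nu\Gamma+L_k)}{\sqrt n}.
\]
The definition of $e_i$ gives the identities
\[
\hat\eta-\eta=a+\frac n{n-1}\,\bar e,\qquad r_i-g_i=e_i+\frac{H^*_{ii}-g_i}n .
\]
Hence $|\hat\eta-\eta|\le\Delta_\omega\le\varepsilon$ and $|r_i-g_i|\le|e_i|+2B/n$. Using Eqn.~(\ref{eq:rows}) and the inequality $|x^2-y^2|\le2B|x-y|$ on $[-B,B]$, we obtain
\begin{equation}\label{eq:var}
\begin{aligned}
|\hat\sigma^2-\sigma^2|&\le4\,\big|\overline{r^2}-\mmE[g(U)^2]\big|+4\,\big|\bar r^{\,2}-\eta^2\big|\\
&\le8B\Big(\overline{|r-g|}+|b|\Big)+8B\Big(\overline{|r-g|}+|a|\Big)
\le8B\Big(\Delta_\omega+\frac{4B}n\Big)\le8B\varepsilon .
\end{aligned}
\end{equation}

Put $\hat\tau=\sqrt{\hat\sigma^2+\lambda}$ and $\tau=\sqrt{\sigma^2+\lambda}$. We pass from $\hat\eta/\hat\tau$ to $\eta/\sigma$ through $\eta/\hat\tau$ and $\eta/\tau$. As $|\eta|\le B$, $\tau\ge\sigma\ge s$ and $s\le\sigma\le2B$,
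\begin{equation}\label{eq:ratio}
\begin{aligned}
|\hat J(\omega)-J(\omega)|
&\le\frac{|\hat\eta-\eta|}{\hat\tau}+\frac{B\,|\hat\sigma^2-\sigma^2|}{\hat\tau\tau(\hat\tau+\tau)}+\frac{B\lambda}{\tau\sigma(\tau+\sigma)}\\
&\le\frac\varepsilon{\hat\tau}+\frac{8B^2\varepsilon}{s^2\hat\tau}+\frac{B\lambda}{2s^3}
\le\frac{12B^2\varepsilon}{s^2\hat\tau}+\frac{B\lambda}{2s^3}.
\end{aligned}
\end{equation}
Since $\hat\tau\ge\sqrt\lambda$ and $12\cdot9\cdot24=2592$, this proves Eqn.~(\ref{eq:explicit}).

For $\lambda=n^{-1/3}$, the right side of Eqn.~(\ref{eq:explicit}) equals
\[
\frac\nu{s^2n^{1/3}}\Big[2592\,(\nu^2\Gamma+\nu L_k)+\frac3{2s}\Big].
\]
If $R_\Omega n\ge2$, then $1+2R_\Omega\sqrt n\le(R_\Omega n)^3$ and $2N\le(R_\Omega n)^{4D}$. Therefore $\Gamma^2\le8D\log(R_\Omega n)+2\log(1/\delta)$, and Eqn.~(\ref{eq:main}) follows.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Uniform Convergence of Kernel Selection Criteria}

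\citet{gretton2012} prove uniform convergence of a regularized power criterion for the linear-time MMD over kernel mixtures. \citet{liu2020} treat the quadratic-time statistic and Lipschitz families of kernels, and \citet{zhang2024} carry that proof over to MMD-MP. These last two works are the closest to this paper. We keep their net of radius $n^{-1/2}$ and, up to the order of the steps, their three-term splitting of the ratio in Eqn.~(\ref{eq:ratio}). What we replace is their analysis of $\hat\eta$ and $\hat\sigma^2$.

The theorem of \citet{liu2020} is applied to fair representations by \citet{deka2023}. Its proof is extended to independence tests by \citet{xu2024} and to unequal sample sizes by \citet{wei2025}. More recently, \citet{leman2026} give a uniform bound for a different estimator, built from two independent halves of the sample.

\subsection{Variance Estimation for $U$-statistics}

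The projection $g$ is due to \citet{hoeffding1948}. Estimating $g(U_i)$ by a row mean, and the asymptotic variance by the spread of the row means, goes back to \citet{sen1960} and underlies the jackknife. Quantitative analyses of the jackknife for many $U$-statistics at once include \citet[Lemma A.1]{zhou2019} and \citet{chen2020}. Another route is to estimate the variance by a $U$-statistic of higher order and apply a concentration inequality for $U$-statistics, as in \citet{peel2010}. For the estimator considered here, that route would still have to account for terms with repeated indices.

The use of Jensen's inequality to bound the exponential moments of a convex combination of dependent averages is from \citet[Section 5]{hoeffding1963}. Here it replaces a union bound over the rows, which would add a $\log n$ term to $\Gamma^2$. None of these tools is new. The contribution of this paper is the reduction of the whole theorem to the quantity in Eqn.~(\ref{eq:delta}).

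\section{Discussions}

\noindent\textbf{Other objectives.} The proof uses only that $h_\omega$ is bounded and Lipschitz in $\omega$. Restoring the term $k_\omega(\by,\by')$ changes $3\nu$ and $3L_k$ to $4\nu$ and $4L_k$. The same argument then gives the uniform bound in Theorem 6 of \citet{liu2020}.

\medskip\noindent\textbf{Smaller regularizers.} Suppose that $\sqrt n\ge768\,\nu(\nu\Gamma+L_k)/s^2$. Then $8B\varepsilon\le3s^2/4$, so Eqn.~(\ref{eq:var}) gives $\hat\tau\ge s/2$ for every $\lambda\ge0$. On the same event as before, Eqn.~(\ref{eq:ratio}) yields
\[
\sup_{\omega\in\bar\Omega_s}|\hat J(\omega)-J(\omega)|\le\frac{5184\,\nu^2(\nu\Gamma+L_k)}{s^3\sqrt n}+\frac{3\nu\lambda}{2s^3}.
\]
With the other parameters fixed, this is $\mathcal O(\sqrt{\log n/n})$ whenever $0\le\lambda\le n^{-1/2}$. The same refinement can also be drawn from the intermediate estimates of \citet{zhang2024}.

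\end{document}
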